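\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Odd}{\mathrm{Odd}}

\title{How a Small Conflict of Interest can amplify\\ the Quantum Advantage in Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{gmmp} graph games were made non-collaborative by paying each member of a winning team $v_0$ or $v_1$ according to their own answer. We determine how much quantum advantage this conflict can create, for games with one parity check per question in which the graph-state advice is an equilibrium. For $0<v_0<v_1$, the ratio of the graph-state social welfare to that of the best correlated equilibrium has supremum exactly $(v_0+v_1)^2/\bigl(2v_0(v_1-v_0)\bigr)$. This diverges as the conflict vanishes, and it is approached by games whose classical winning probability is arbitrarily close to $1$. With $n$ players, the supremum over $v_1/2\le v_0<v_1$ is $\Theta(\sqrt n)$. For binary types and answers, arbitrary winning conditions and fixed $v_0/v_1>0$, we show that a ratio $1/\epsilon$ requires $\Omega(\log\frac1\epsilon)$ players.
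\end{abstract}

\section{Introduction}

In a game of incomplete information, shared randomness gives the players access to {\it correlated equilibria} \cite{aumann}, and a shared quantum state gives them access to {\it quantum equilibria} \cite{pappa,auletta}. The second kind can have a higher {\it social welfare}, that is, a higher average utility.

Groisman, Mc Gettrick, Mhalla and Paw{\l}owski \cite{gmmp} built a family of examples from the graph games of \cite{ahmp}. Each question tests the parity of the answers of some {\it involved} players. If the test is passed, every player, involved or not, receives $v_0$ for answering $0$ and $v_1\ge v_0$ for answering $1$. Measuring a graph state always passes the test and gives welfare $QSW=(v_0+v_1)/2$. This advice is an equilibrium when each player is involved often enough, and we then call the game {\it stable}. Write $CSW$ for the best welfare of a correlated equilibrium, and call $QSW/CSW$ the {\it advantage}.

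For games on the five-cycle with $v_0/v_1=2/3$, the values reported in \cite{gmmp} give an advantage of at most about $1.16$. Abbott, Mhalla and Pocreau \cite{amp} found better quantum equilibria for three- and five-player games. Unbounded separations are obtained in \cite{gmmp} by changing the rules, either with a penalty for losing or by asking many groups to win at once. In both cases {\it every} classical strategy performs badly, whether or not it is an equilibrium, so the separation is a Bell violation. Recently Wang, Scarpa and Winter \cite{wsw} obtained an advantage with separable states, by adding a zero-sum guessing game to a pseudo-telepathy game. Their general theorem bounds the classical welfare by the classical value of the original game, up to a small error.

This leaves open what the conflict between $v_0$ and $v_1$ contributes by itself. We ask:
\begin{enumerate}[(1)]
\item How large can the advantage of a single graph game be, without penalties or repetition? Random answers win at least half of the time, so the winning probabilities differ by a factor of at most $2$.
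\item How many players does a large advantage need when $v_0$ is comparable to $v_1$?
\end{enumerate}

We answer the first question exactly (Theorem \ref{thm:exact}). For $0<v_0<v_1$, the supremum over stable graph games is
\[
\sup\frac{QSW}{CSW}=\frac{(v_0+v_1)^2}{2v_0(v_1-v_0)} .
\]
This equals $25/4$ at $v_0/v_1=2/3$. It tends to infinity as $v_0\to v_1$, although the advantage is at most $2$ when $v_0=v_1$. It is also approached by games that classical players can win with probability $1-\epsilon$, although the advantage is at most $1$ when they can win with probability $1$. Thus an arbitrarily weak conflict and an arbitrarily weak non-locality can together destroy almost all of the classical welfare. We also find the exact supremum when the graph-state advice is replaced by the best quantum equilibrium.

For the second question, let $\delta=1-v_0/v_1\in(0,1/2]$. The supremum of the advantage over stable graph games on $n$ vertices is
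\[
\Theta\bigl(\min\{1/\delta,\ 1+n\delta\}\bigr)
\]
(Theorem \ref{thm:n}), so the best choice of $\delta$ gives $\Theta(\sqrt n)$. For binary games with arbitrary winning conditions, incentives can push the classical welfare below the classical optimum by a factor of at most $(v_1/v_0)^{O(n)}$. The order of this exponent is attained when $\delta\le1/2$ and $n\ge700/\delta$ (Theorem \ref{thm:rep}). It follows that the $O(\log\frac1\epsilon)$ players used in \cite{gmmp} for an advantage $1/\epsilon$ are necessary in binary games with fixed $v_0/v_1>0$.

These lower bounds on the number of players do not follow from Bell inequalities, since one must find a good classical {\it equilibrium}. We obtain one from a general result on games whose utilities are all close to a common payoff (Theorem \ref{thm:ce}).

Sec. \ref{sec:games} recalls the games. Sec. \ref{sec:claws} constructs and solves the extremal examples. Sec. \ref{sec:ce} proves the result on correlated equilibria, and Sec. \ref{sec:sep} derives the separations.

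\section{Non-collaborative graph games}\label{sec:games}

We normalise the payoffs so that
\[
v_1=1,\qquad v_0=r\in(0,1],\qquad \delta=1-r .
\]

A {\it binary game} has $n$ players and finitely many questions $q$, asked with probabilities $w(q)$. A question specifies a type $t_i\in\{0,1\}$ for each player and a set of winning answers in $\{0,1\}^n$. Player $i$ sees $t_i$ and answers a bit $a_i$. Their utility is $v_{a_i}$ if the joint answer wins, and $0$ otherwise.

A pure classical strategy is one of the four local functions $f_i:\{0,1\}\to\{0,1\}$. For a profile $f=(f_1,\dots,f_n)$, let $W(f)$ be the winning probability and $u_i(f)$ the expected utility of player $i$. Then
\begin{equation}\label{eq:sandwich}
rW(f)\le u_i(f)\le W(f).
\end{equation}
The {\it classical value} is $\omega=\max_fW(f)$, and the social welfare is $\frac1n\sum_iu_i$.

A {\it correlated equilibrium} is a distribution on profiles such that no player, on being told their whole function $f_i$, gains by replacing it. $CSW$ is the largest welfare of a correlated equilibrium. A {\it quantum equilibrium} consists of a shared state and a measurement for each player and type, such that no player gains by using other measurements (POVMs) \cite{auletta}. We write $QSW^*$ for the supremum of the welfare over quantum equilibria. Clearly $QSW^*\le1$.

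Let $G$ be a graph on the players with no isolated vertex. For a set $D$ of vertices, $\Odd(D)$ is the set of vertices having an odd number of neighbours in $D$. A {\it graph game} on $G$ is a binary game in which each question consists of
\begin{itemize}
\item a set $D$ and a type vector equal to $1$ on $D$ and to $0$ on $\Odd(D)$ (so all degrees in the induced subgraph $G[D]$ are even);
\item the involved set $I=D\cup\Odd(D)$;
\item the winning condition $\sum_{i\in I}a_i=b \bmod 2$, where $b=|E(G[D])|$.
\end{itemize}
The distribution $w$ is arbitrary. This includes all the versions of $NC(C_5)$ in \cite{gmmp}. Games that test several parities in one question, as in \cite{ahmp}, are treated with the other binary games in Sec. \ref{sec:rep}.

The {\it graph-state advice} is to share $\ket G$ and to measure $Z$ on type $0$ and $X$ on type $1$. We use two standard facts \cite{ahmp}:
\begin{enumerate}[(F1)]
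\item for each question, the state is fixed by $(-1)^bX_DZ_{\Odd(D)}$;
\item each qubit is maximally mixed, since no vertex is isolated.
\end{enumerate}
Hence the advice always wins, and its welfare is $QSW=(1+r)/2$.

\subsection{When can the advice give an advantage?}

For a type $t$ that player $i$ receives with positive probability, let $p(i,t)=\Pr(i\in I\mid t_i=t)$. The following criterion is Theorem 2 of \cite{gmmp}. We include a proof that allows the deviating player any measurement.

\begin{lemma}\label{lem:stable}
The graph-state advice is a quantum equilibrium, that is, the game is stable, if and only if $p(i,t)\ge\delta$ for all such $i$ and $t$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$, put $p=p(i,t)$, and let $\ket{e_0},\ket{e_1}$ be the advised basis. Suppose that $i$ uses the POVM $(M_0,M_1)$, and put $\alpha=\bra{e_0}M_1\ket{e_0}$ and $\beta=\bra{e_1}M_0\ket{e_1}$.

If $i$ is involved, the other outcomes determine a unique winning answer $c$. By (F1) they leave the qubit of $i$ in the state $\ket{e_c}$, and by (F2) the bit $c$ is uniform. The expected utility is $\frac12(r(1-\alpha)+1-\beta)$. If $i$ is not involved, the team wins and $i$ answers $1$ with probability $\frac12(1+\alpha-\beta)$. The gain over the advice is therefore
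\[
\tfrac12\alpha(\delta-p)-\tfrac12\beta\bigl(p+(1-p)\delta\bigr).
\]
This is never positive if $p\ge\delta$. If $p<\delta$, it is positive for the constant answer $1$, which has $\alpha=1$ and $\beta=0$.
\end{proof}

A large advantage needs both conflict and non-locality.

\begin{lemma}\label{lem:both}
In a stable graph game, $QSW/CSW\le2$ if $r=1$, and $QSW/CSW\le1$ if $\omega=1$.
\end{lemma}

\begin{proof}
If $r=1$, a profile maximising $W$ is a Nash equilibrium, and random answers show that $\omega\ge1/2$.

Suppose that $W(f)=1$. Then $f$ is a Nash equilibrium: an answer $1$ already earns the maximum, and changing an answer $0$ replaces $r$ by $1-p(i,t)\le r$. Now randomise $f$ as in \cite[Sec. 3]{ahmp}. Draw independent uniform bits $\lambda_i$, add $\lambda_i$ to $f_i(0)$, and add $\sum_{j\in N(i)}\lambda_j$ to $f_i(1)$, where $N(i)$ is the neighbourhood of $i$. Since
\[
\sum_{i\in D}\sum_{j\in N(i)}\lambda_j=\sum_{j\in\Odd(D)}\lambda_j \bmod 2,
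\]
each resulting profile always wins, and so is a Nash equilibrium. Their mixture is a correlated equilibrium in which every answer is uniform. Its welfare is $QSW$.
\end{proof}

\section{A game in which every classical player defects}\label{sec:claws}

A player with little influence on a collective outcome has little reason to pay for it; see \cite{as} for this principle in economics. We use Mermin's game \cite{mermin} to remove the influence of classical players only. Every classical profile wins it with probability very close to $1/2$, so a classical player may as well take the better-paid answer. Under the quantum advice, an involved player who changes their answer loses for certain. We ask Mermin's questions rarely, and let the defections they cause spread to the other questions.

\subsection{Definition of \texorpdfstring{$\Gamma(n,m)$}{Gamma(n,m)}}

Let $0<r<1$, and take integers
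\begin{equation}\label{eq:m}
m\ge\max\{32/\delta,\ 2/r\},\qquad n\ge4m .
\end{equation}
The graph has $m$ {\it blocks} $B_1,\dots,B_m$ and $n-4m$ {\it extra} vertices. Block $B_j$ consists of a triangle $T_j$ and a vertex $c_j$ not adjacent to $T_j$. Every vertex of a block is adjacent to every vertex outside that block, and the extra vertices are pairwise non-adjacent. For $n=4m$ this is the complement of $m$ disjoint claws. Put
\[
(P_j,Q_j)=\begin{cases}(T_j,\{c_j\})&\text{if $n$ is even,}\\ (\{c_j\},T_j)&\text{if $n$ is odd,}\end{cases}
\]
and
\[
h=\frac{\delta}{(1+r)(m-1)},\qquad \eta=\frac{16r}{m\delta},\qquad \kappa=1-m(1+r)h-\eta .
\]
By \eqref{eq:m}, both $\delta/(m-1)$ and $\eta$ are at most $r/2$. Hence $\kappa=r-\delta/(m-1)-\eta\ge0$.

In every question, the players of type $1$ are exactly those of $D$. With probability $1-\eta$ we ask one of the {\it ordinary questions} of Table \ref{T:game}.

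\begin{table}[!ht]
\begin{center}
\begin{tabular}{cccc}\hline\noalign{\smallskip}
$D$&Involved set&$b\bmod2$&Probability\\
\noalign{\smallskip}\hline\hline\noalign{\smallskip}
$B_j$&$B_j$&$1$&$\kappa/m$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$P_j$&$P_j$ and all players outside $B_j$&$n+1$&$rh$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$Q_j$&$Q_j$ and all players outside $B_j$&$n$&$h$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\caption{The ordinary questions of $\Gamma(n,m)$, for $j=1,\dots,m$.}
\label{T:game}
\end{table}

With probability $\eta$ we ask a {\it Mermin question}. Choose a letter $F\in\{P,Q\}$ and a set $J\subseteq\{1,\dots,m\}$ of odd size, uniformly and independently, and let $D=\bigcup_{j\in J}F_j$. All the sets $F_j$ have odd size. So a vertex in a block $B_j$ with $j\in J$ has an even number of neighbours in $D$, and every other vertex has an odd number. The question is therefore valid. It involves $D$ and all players outside $\bigcup_{j\in J}B_j$, and
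\[
b=|E(G[F_1])|+\binom{|J|}{2}\bmod2 .
\]
When $|J|=1$ it coincides with an ordinary question, and we keep the two contributions to its probability separate.

\subsection{Study of \texorpdfstring{$\Gamma(n,m)$}{Gamma(n,m)}}

For a fixed block $B_j$, divide the Mermin questions into four {\it classes}, according to the letter $F$ and to whether $j\in J$. Each class has probability $\eta/4$. A player of $B_j$ has type $1$ throughout one class and type $0$ throughout the other three. The next lemma is Mermin's computation \cite{mermin}, restricted to a class.

\begin{lemma}\label{lem:mermin}
Conditioned on a class, every profile of local functions wins with probability between $\frac12(1-\frac\delta4)$ and $\frac12(1+\frac\delta4)$.
\end{lemma}

\begin{proof}
Fix the profile and $F$. Block $B_k$ contributes $\sum_{i\in F_k}f_i(1)$ to the tested sum if $k\in J$, and $\sum_{i\in B_k}f_i(0)$ otherwise. The extra players contribute a constant. Score $+1$ for a win and $-1$ for a loss. There are signs $\varepsilon_0,\dots,\varepsilon_m$, independent of $J$, such that the score is
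\[
\varepsilon_0(-1)^{\binom{|J|}2}\prod_{k\in J}\varepsilon_k=\varepsilon_0\,\mathrm{Im}\prod_{k\in J}(\mathrm i\,\varepsilon_k),\qquad \mathrm i=\sqrt{-1}.
\]
The right side vanishes when $|J|$ is even. So the total scores of the odd sets with $j\notin J$ and with $j\in J$ are, respectively,
\[
\varepsilon_0\,\mathrm{Im}\prod_{k\ne j}(1+\mathrm i\,\varepsilon_k)\qquad\text{and}\qquad
\varepsilon_0\,\mathrm{Im}\Bigl(\mathrm i\,\varepsilon_j\prod_{k\ne j}(1+\mathrm i\,\varepsilon_k)\Bigr).
\]
Both have absolute value at most $2^{(m-1)/2}$, and a class contains $2^{m-2}$ sets. By \eqref{eq:m}, the mean score has absolute value at most $2^{(3-m)/2}\le8/m\le\delta/4$.
\end{proof}

\begin{theorem}\label{thm:game}
For $0<r<1$ and $n,m$ as in \eqref{eq:m}, the game $\Gamma(n,m)$ has the following properties.
\begin{enumerate}[(i)]
\item It is stable.
\item In every correlated equilibrium all players answer $1$ with probability one, and
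\[
CSW\le\frac{r\delta}{1+r}+\frac{17}{m\delta}.
\]
\item Some classical profile has winning probability and social welfare at least $1-17/(m\delta)$.
\item Some quantum equilibrium always wins and has social welfare $1-2m\delta/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A player of type $1$ is always involved. Every player lies outside at least $m-1$ blocks $B_k$, and is involved with type $0$ in the corresponding questions $P_k$ and $Q_k$. These have total probability at least $(m-1)(1+r)h=\delta$. Hence $p(i,0)\ge\delta$, and Lemma \ref{lem:stable} applies.

(ii) Fix the functions of all players but $i$. Changing $f_i(t)$ from $0$ to $1$ changes $u_i$ by
\[
\Delta_{i,t}=\sum_{q:\,t_i=t}w(q)\Bigl(\mathbf 1[q\text{ is won with }a_i=1]-r\,\mathbf 1[q\text{ is won with }a_i=0]\Bigr).
\]
Use the classes of the block containing $i$, or of any block if $i$ is an extra player. By Lemma \ref{lem:mermin}, each class in which $i$ has type $t$ contributes at least
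\begin{equation}\label{eq:class}
\frac\eta4\cdot\frac{(1-\delta/4)-r(1+\delta/4)}2\ \ge\ \frac{\eta\delta}{16}=\frac rm .
\end{equation}

First let $t=1$ and $i\in B_j$; extra players never have type $1$. The ordinary questions giving type $1$ to $i$ are among $B_j,P_j,Q_j$, which together have probability $(1-\eta)/m$. They contribute at least $-r(1-\eta)/m$. With \eqref{eq:class}, this gives $\Delta_{i,1}>0$ whatever the others do. So every profile in the support of a correlated equilibrium has $f_i(1)=1$ for all block players.

Now consider any profile with this property, and let $t=0$. The tested sums in the questions $P_k$ and $Q_k$ are both equal to $1+\sum_{l\notin B_k}f_l(0)$ modulo $2$, while the required parities differ. So exactly one of the two is won. If $i\notin B_k$, changing $f_i(0)$ changes which one. The pair then contributes either $rh-r\cdot h=0$ or $h-r\cdot rh>0$ to $\Delta_{i,0}$. Player $i$ is not involved in the other ordinary questions with $t_i=0$, so each of these contributes $0$ or $\delta w(q)$. By \eqref{eq:class}, $\Delta_{i,0}>0$. Hence $f_i(0)=1$ for all players throughout the support as well.

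The all-ones answer loses $B_j$, which involves four players. The questions $P_j$ and $Q_j$ involve $n-1$ or $n-3$ players, so it wins $P_j$ and loses $Q_j$. Therefore
\[
CSW\le mrh+\eta=\frac{r\delta}{1+r}+\frac{r\delta}{(1+r)(m-1)}+\frac{16r}{m\delta}\le\frac{r\delta}{1+r}+\frac{17}{m\delta}.
\]

(iii) Starting from the all-ones profile, set $f_i(1)=0$ for one player in each $Q_j$. This changes the outcomes of $B_j$ and $Q_j$ but not of $P_j$. Every ordinary question is now won, with at most one player answering $0$. The welfare is at least $(1-\eta)(1-\delta/n)\ge1-17/(m\delta)$, and by \eqref{eq:sandwich} so is the winning probability.

(iv) Project the qubits of the extra players in $\ket G$ onto $\ket1$, normalise, and keep the same measurements. No set $D$ contains an extra player, so the projection commutes with the operators in (F1), and (F1) still holds. Up to local $Z$ gates, the block qubits are left in the graph state of the subgraph induced by the blocks, so (F2) holds for them. By the proof of Lemma \ref{lem:stable}, each block player receives $1-\delta/2$ and cannot gain by deviating. The extra players receive the maximal utility $1$.
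\end{proof}

\section{Good correlated equilibria under limited conflict}\label{sec:ce}

If all players have the same utility $W$, a profile maximising $W$ is an equilibrium. Under \eqref{eq:sandwich} it is only an approximate one, as in the theory of near-potential games \cite{cop}, and Theorem \ref{thm:game} shows that all exact equilibria can be far worse. The next theorem limits the loss to a fixed power of $r$ per player when the strategy sets have bounded size. Moreover, only the players needed to reach a given value of $W$ count towards the loss.

\begin{theorem}\label{thm:ce}
Consider a finite game with strategy sets $S_i$ and utilities $u_i$, a function $W\ge0$ on profiles, a set $K$ of players and $0<r\le1$. Suppose that
\begin{itemize}
\item $rW\le u_i\le W$ for every $i\in K$;
\item against any independent mixed strategies of the players outside $K$, the players of $K$ have a pure joint strategy with $\mathbb E\,W\ge\theta$.
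\end{itemize}
Then some correlated equilibrium of the whole game has
\[
\mathbb E\,W\ge r^d\theta,\qquad\text{where }d=\sum_{i\in K}\bigl(2^{|S_i|}-2\bigr).
\]
In particular, if $K$ contains all the players, one may take $\theta=\max W$.
\end{theorem}

The proof starts from the duality argument of Hart and Schmeidler \cite{hs} and Nau and McCardle \cite{nm}, in which each player uses the stationary distribution of a Markov chain. That distribution may have a very small value of $W$, so we condition it on a carefully chosen set. The geometrically decreasing weights used to choose this set were suggested by the Lyapunov functions of Hendrickx and Tsitsiklis \cite{ht}.

\begin{proof}
For multipliers $y_i(x,z)\ge0$, indexed by distinct $x,z\in S_i$, put
\[
R_i(s)=\sum_{z\ne s_i}y_i(s_i,z)\bigl(u_i(z,s_{-i})-u_i(s)\bigr).
\]
Correlated equilibria exist, so by linear programming duality the largest value of $\mathbb E\,W$ among them is
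\[
\inf_{y\ge0}\ \max_s\Bigl(W(s)-\sum_iR_i(s)\Bigr).
\]
By continuity we may restrict to strictly positive multipliers. Fix such a $y$. It suffices to find a distribution $\nu$ on profiles with $\mathbb E_\nu W\ge r^d\theta$ and $\mathbb E_\nu R_i\le0$ for all $i$.

\smallskip\noindent{\it Choice of $\nu$.}
Let $\pi_i$ be the stationary distribution of the Markov chain on $S_i$ with transition rates $y_i$. It has full support. For $i\in K$, list the distinct probabilities of subsets of $S_i$ as
\[
0=\sigma_0<\sigma_1<\dots<\sigma_N=1,\qquad N\le2^{|S_i|}-1 .
\]
Let $g_i$ be the continuous function with $g_i(0)=0$ and slope $r^j$ on $[\sigma_j,\sigma_{j+1}]$. Then
\begin{equation}\label{eq:g}
r^{2^{|S_i|}-2}\,\sigma\le g_i(\sigma)\le\sigma\qquad(0\le\sigma\le1).
\end{equation}
Among the products $A=\prod_iA_i$ of non-empty sets $A_i\subseteq S_i$, with $A_i=S_i$ for $i\notin K$, choose one that maximises
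\[
\Phi(A)=\frac{\sum_{s\in A}W(s)\prod_i\pi_i(s_i)}{\prod_{i\in K}g_i(\pi_i(A_i))}.
\]
Let $\nu_i$ be $\pi_i$ conditioned on $A_i$, and let $\nu$ be the product of the $\nu_i$.

By the second hypothesis and the upper bound in \eqref{eq:g}, some choice of singletons for the players of $K$ has $\Phi\ge\theta$. The lower bound in \eqref{eq:g} then gives
\[
\mathbb E_\nu W=\Phi(A)\prod_{i\in K}\frac{g_i(\pi_i(A_i))}{\pi_i(A_i)}\ge r^d\theta .
\]

\smallskip\noindent{\it Strategies in $A_i$ are at least as good as those outside.}
Write $U(z)=u_i(z,\nu_{-i})$ and $H(z)=W(z,\nu_{-i})$ for the expectations when $i$ plays $z$ and the others follow $\nu$. Suppose that $A_i\ne S_i$. Then $i\in K$, and $\pi_i(A_i)=\sigma_j$ for some $0<j<N$. By maximality of $\Phi(A)$, there is $M\ge0$ such that
\[
\sum_{z\in C}\pi_i(z)H(z)\le M\,g_i(\pi_i(C))\qquad\text{for all }C\subseteq S_i,
\]
with equality for $C=A_i$. (For $C=\emptyset$ both sides vanish.)

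Take $x\in A_i$ and $z\notin A_i$. The slopes of $g_i$ to the right of $\sigma_j$ are at most $r^j$, so $C=A_i\cup\{z\}$ gives $H(z)\le Mr^j$. The slopes to the left are at least $r^{j-1}$, so $C=A_i\setminus\{x\}$ gives $H(x)\ge Mr^{j-1}$. Hence
\begin{equation}\label{eq:order}
U(z)\le H(z)\le rH(x)\le U(x).
\end{equation}

\smallskip\noindent{\it The sign of $\mathbb E_\nu R_i$.}
For any player $i$, collecting terms gives $\pi_i(A_i)\,\mathbb E_\nu R_i=\sum_zc(z)U(z)$, where
\[
c(z)=\sum_{x\in A_i\setminus\{z\}}\pi_i(x)y_i(x,z)-\mathbf 1[z\in A_i]\,\pi_i(z)\sum_{x\ne z}y_i(z,x).
\]
These coefficients sum to zero, and $c(z)\ge0$ for $z\notin A_i$. For $z\in A_i$, stationarity of $\pi_i$ gives
\[
c(z)=-\sum_{x\notin A_i}\pi_i(x)y_i(x,z)\le0 .
\]
If $A_i=S_i$, all the coefficients vanish. Otherwise let $\tau=\min_{x\in A_i}U(x)$. By \eqref{eq:order}, every term of $\sum_zc(z)(U(z)-\tau)$ is non-positive. In both cases $\mathbb E_\nu R_i\le0$.
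\end{proof}

In a binary game each player has four local functions, so $d=14|K|$. By \eqref{eq:sandwich}, passing from winning probability to welfare costs at most one more factor $r$. Thus, for $K$ and $\theta$ as in Theorem \ref{thm:ce},
\begin{equation}\label{eq:csw}
CSW\ge r^{14|K|+1}\theta .
\end{equation}

\section{The largest separations}\label{sec:sep}

\subsection{A single graph game}

\begin{theorem}\label{thm:exact}
Fix $0<v_0<v_1$. Over all stable graph games, with any number of players,
\[
\inf CSW=\frac{v_0(v_1-v_0)}{v_0+v_1},
\]
and
\[
\sup\frac{QSW}{CSW}=\frac{(v_0+v_1)^2}{2v_0(v_1-v_0)},\qquad
\sup\frac{QSW^*}{CSW}=\frac{v_1(v_0+v_1)}{v_0(v_1-v_0)} .
\]
For every $\epsilon>0$, these three values are unchanged if we restrict to games in which some classical profile has winning probability at least $1-\epsilon$ and social welfare at least $(1-\epsilon)v_1$.
\end{theorem}

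\begin{proof}
Normalise $v_1=1$. A player can ignore the advice and answer $0$ with probability $1/(1+r)$ and $1$ with probability $r/(1+r)$. When they are involved, exactly one of their answers wins, and whichever it is their expected utility is $r/(1+r)$. By Lemma \ref{lem:stable} they are involved with probability at least $\delta$. Utilities are non-negative, so every player receives at least $r\delta/(1+r)$ in every correlated equilibrium. Together with $QSW=(1+r)/2$ and $QSW^*\le1$, this proves one inequality in each of the three formulas.

For the reverse inequalities, take $\Gamma(m^2,m)$ with $m\to\infty$. By Theorem \ref{thm:game} these games are stable, $CSW\to r\delta/(1+r)$ and $QSW^*\to1$. Part (iii) of that theorem gives the last assertion.
\end{proof}

No strategy has welfare above $v_1$. So in the restricted games, the Bell inequalities for the winning probability and for the welfare can be violated by a factor of at most $1/(1-\epsilon)$. The rest of the advantage comes from the equilibrium conditions.

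The divergence as $v_0\to v_1$ comes from involvement. When the conflict is weak, the quantum advice stays stable even if each player is rarely involved. Most questions can then be entrusted to small groups, and classical players lose almost all of those.

\subsection{A given number of players}

\begin{theorem}\label{thm:n}
Let $n\ge2$ and $1/2\le r<1$, and let $c_n(r)$ be the infimum of $CSW$ over stable graph games on $n$ vertices. Then
\[
\max\Bigl\{\frac\delta3,\ \frac1{448(1+n\delta)}\Bigr\}\le c_n(r)\le\frac\delta2+\frac{161}{1+n\delta}.
\]
Consequently, over these games the suprema of $QSW/CSW$ and of $QSW^*/CSW$ are both $\Theta(\min\{1/\delta,\ 1+n\delta\})$, with absolute constants. If $r$ also ranges over $[1/2,1)$, both are $\Theta(\sqrt n)$.
\end{theorem}

\begin{proof}
Stable games exist for every $n\ge2$: take the complete graph and one question with $|D|=1$. Since $CSW\le1$, the upper bound holds when $n\delta<160$. If $n\delta\ge160$, then $m=\lfloor n/4\rfloor\ge n/5$ satisfies \eqref{eq:m}. Theorem \ref{thm:game} gives $c_n(r)\le\delta/2+85/(n\delta)$, which implies the upper bound.

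Theorem \ref{thm:exact} gives $c_n(r)\ge r\delta/(1+r)\ge\delta/3$. This also implies the second lower bound when $\delta>1/28$. Suppose then that $\delta\le1/28$, and put $k=\min\{n,\lfloor1/(28\delta)\rfloor\}$. We have
\[
r^{14k}\ge1-14k\delta\ge\frac12,\qquad \frac kn\ge\min\Bigl\{1,\frac1{56n\delta}\Bigr\}\ge\frac1{56(1+n\delta)} .
\]
A uniformly random set of $k$ players meets any given non-empty set with probability at least $k/n$. So there is a set $K$ of $k$ players such that, with probability at least $k/n$, the question involves a member of $K$ or involves nobody. A question involving nobody is always won. A question involving a member of $K$ is won with probability $1/2$ if the players of $K$ answer independently and uniformly, whatever the others do. Hence, against any mixed strategies of the others, some pure joint strategy of $K$ wins with probability at least $\theta=k/(2n)$. By \eqref{eq:csw},
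\[
CSW\ge r\cdot r^{14k}\cdot\frac k{2n}\ge\frac{k}{8n}\ge\frac1{448(1+n\delta)} .
\]

The statements about ratios follow from $3/4\le QSW\le QSW^*\le1$. Finally, $\min\{1/\delta,1+n\delta\}$ never exceeds $1+\sqrt n$, and for $n\ge4$ it equals $\sqrt n$ at $\delta=1/\sqrt n$.
\end{proof}

For large $n$ and $\delta=1/\sqrt n$, the game $\Gamma(n,\lfloor n/4\rfloor)$ thus has $v_0/v_1$, $\omega$ and $QSW$ all equal to $1-O(1/\sqrt n)$, while $CSW=O(1/\sqrt n)$.

\subsection{Repetition and arbitrary winning conditions}\label{sec:rep}

In the distributed parallel repetition used in \cite{gmmp}, disjoint groups play independent games, and the team wins only if every group does. The result is again a binary game.

\begin{theorem}\label{thm:rep}
\begin{enumerate}[(i)]
\item For $0<r\le1$, every binary game on $n$ players satisfies
\[
CSW\ge r^{14n+1}\,\omega\ge2^{-n}r^{14n+1}\,QSW^* .
\]
In particular, for fixed $r$, a ratio $CSW/QSW^*\le\epsilon$ requires $n=\Omega(\log\frac1\epsilon)$.
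\item For $1/2\le r<1$ and $n\ge700/\delta$, there is a distributed parallel composition of graph games, with $n$ players in total, in which the graph-state advice is an always-winning equilibrium and
\[
CSW\le r^{n/3000}\,\omega .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply \eqref{eq:csw} with $K$ the set of all players and $\theta=\omega$. Let $\rho$ be the probability that the question has some winning answer. Then $QSW^*\le\rho$, and uniformly random answers give $\omega\ge2^{-n}\rho$.

(ii) Let $m=\lceil170/\delta\rceil\le171/\delta$ and $k=\lfloor n/(4m)\rfloor$. Then $k\ge1$, so $k\ge n/(8m)\ge n\delta/1368$. Split the players into $k$ groups of sizes $n_l\ge4m$, and let group $l$ play $\Gamma(n_l,m)$.

Under the graph-state advice, the groups of a deviating player's non-members always win. The deviator therefore faces exactly their own group's game, and the advice is an equilibrium.

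For a classical profile, a player's utility is their utility in their own group's game, multiplied by the winning probabilities of the other groups. These probabilities are positive by Lemma \ref{lem:mermin}. So both strict inequalities $\Delta_{i,t}>0$ in the proof of Theorem \ref{thm:game}(ii) persist, and everyone answers $1$ in every correlated equilibrium. By Theorem \ref{thm:game}, each group then wins with probability at most $1/4+1/10$, whereas its game has classical value at least $9/10$. Hence $CSW\le2^{-k}\omega$. Since $4^{-\delta}\le1-\delta=r$ for $\delta\le1/2$, we have $2^{-k}\le r^{n/2736}\le r^{n/3000}$.
\end{proof}

\section{Conclusion}

In a stable graph game, the conflict of interest can account for almost all of the quantum advantage. A rare non-local test makes classical players defect on one type, this makes them defect on the other, and the graph-state equilibrium is unaffected. In the limit, the classical welfare falls to the level that each player can guarantee alone, which gives the exact constants of Theorem \ref{thm:exact}.

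We have not optimised the constants in Theorems \ref{thm:n} and \ref{thm:rep}, and our matching bounds for a given number of players assume $v_0\ge v_1/2$. The constant in front of $\sqrt n$ remains to be found. It would also be useful to know whether the exponent $2^{|S_i|}-2$ in Theorem \ref{thm:ce} can be replaced by one that is linear in $|S_i|$, since this would give better bounds for games with many types and answers.

\begin{thebibliography}{99}

\bibitem{amp} A.~A. Abbott, M.~Mhalla and P.~Pocreau. Improving social welfare in non-cooperative games with different types of quantum resources. {\it Quantum} 8:1376, 2024. arXiv:2211.01687.

\bibitem{as} N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. {\it Journal of Economic Theory} 92:318--342, 2000.

\bibitem{ahmp} A.~Anshu, P.~H{\o}yer, M.~Mhalla and S.~Perdrix. Contextuality in multipartite pseudo-telepathy graph games. arXiv:1609.09689.

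\bibitem{auletta} V.~Auletta, D.~Ferraioli, A.~Rai, G.~Scarpa and A.~Winter. Belief-invariant and quantum equilibria in games of incomplete information. arXiv:1605.07896.

\bibitem{aumann} R.~J. Aumann. Subjectivity and correlation in randomized strategies. {\it Journal of Mathematical Economics} 1:67--96, 1974.

\bibitem{cop} O.~Candogan, A.~Ozdaglar and P.~A. Parrilo. Dynamics in near-potential games. arXiv:1107.4386.

\bibitem{gmmp} B.~Groisman, M.~Mc~Gettrick, M.~Mhalla and M.~Paw{\l}owski. How quantum information can improve social welfare. {\it IEEE Journal on Selected Areas in Information Theory} 1(2):445--453, 2020. arXiv:1912.10967.

\bibitem{hs} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. {\it Mathematics of Operations Research} 14:18--25, 1989.

\bibitem{ht} J.~M. Hendrickx and J.~N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. {\it IEEE Transactions on Automatic Control} 58:214--218, 2013.

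\bibitem{mermin} N.~D. Mermin. Extreme quantum entanglement in a superposition of macroscopically distinct states. {\it Physical Review Letters} 65:1838--1840, 1990.

\bibitem{nm} R.~F. Nau and K.~F. McCardle. Coherent behavior in noncooperative games. {\it Journal of Economic Theory} 50:424--444, 1990.

\bibitem{pappa} A.~Pappa, N.~Kumar, T.~Lawson, M.~Santha, S.~Zhang, E.~Diamanti and I.~Kerenidis. Nonlocality and conflicting interest games. {\it Physical Review Letters} 114:020401, 2015.

\bibitem{wsw} Y.~X. Wang, G.~Scarpa and A.~Winter. Playing Bayesian games better with separable quantum states than with any classical correlation. arXiv:2607.09477, 2026.

\end{thebibliography}

\end{document}
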